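# Quantum Description Lengths Based on Kraft's Inequality: An Approximate One-Sided Gleason Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The negative log-fidelity with a density matrix satisfies Kraft's inequality in every orthonormal basis. We prove an approximate converse. Fix $\epsilon>0$, let $n$ be large, and let $\ell$ be a Borel length function on the pure states of $n$ qubits that satisfies Kraft's inequality in every orthonormal basis. Then there is a density matrix $\rho$ with $\ell(\psi)\ge-\log\langle\psi|\rho|\psi\rangle-\epsilon$ for all states of length $\ell(\psi)\le n/2-2\log n$, apart from a set of uniform measure at most $\exp(-2^n/n^5)$. No continuity is assumed. An exceptional set is unavoidable, and the exponent is optimal up to a factor polynomial in $n$. Outside a set obeying the same bound, every upper semicomputable complexity that satisfies the counting bound in every basis is at least $\min\{Kg,n/2\}-O(\log n)$, where $Kg$ is Gács's complexity. Lengths above $n/2$ remain open.

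**Keywords:** Algorithmic information theory, quantum; Gleason's theorem; Kolmogorov complexity, quantum; Kraft's inequality; orthogonal vectors in small sets.

## I. Introduction

There are several definitions of the information in an individual pure quantum state [1], [2], [3]. Each has an invariance theorem, which removes the dependence on the machine. None of these theorems removes the dependence on the *form* of the definition. In particular, they do not say why fidelity should be the quantity that is paid for. We ask how much of that form follows from counting alone.

**Classical strings:** Lengths $\ell(x)$ satisfy Kraft's inequality exactly when $2^{-\ell}$ lies below a probability distribution. Among the upper semicomputable lengths with this property, prefix complexity is the least up to an additive constant [4].

**Quantum states:** Vitányi [1] charges a state $\psi$ the length of a classical program for a state $z$, plus $-\log|\langle z,\psi\rangle|^2$. He justifies the second term as a Shannon–Fano code length in an orthonormal basis containing $\psi$. He derives incompressibility from the fact that *every* orthonormal basis has few members with short descriptions. Gács [2] defines $Kg(\psi)=-\log\langle\psi|\boldsymbol\mu|\psi\rangle$, where $\boldsymbol\mu$ is a universal lower semicomputable semi-density matrix. He shows that the two complexities agree within a factor of about four.

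Orthogonal states can be told apart, so a description length should satisfy Kraft's inequality in every orthonormal basis. This requirement looks very weak. It constrains only exactly orthogonal states, and says nothing about states that are close or nearly orthogonal. Could some other rule meet it and be much more economical than every log-fidelity?

**Results:** Write $N=2^n$, fix $\epsilon>0$, and let $n$ be large.

1. Let $f\ge0$ be a Borel function whose sum over every orthonormal basis is at most 1. Then for some density matrix $\rho$,
$$f(\psi)\le\max\{(1+\epsilon)\langle\psi|\rho|\psi\rangle,\ n^2/\sqrt N\}$$
outside a set of measure at most $\exp(-N/n^5)$ (Theorem 4).
2. Let $k\le\sqrt N/n^2$. Up to such an exceptional set, a Borel set with no $k+1$ pairwise orthogonal states lies in a set of the form $\{\langle\psi|\rho|\psi\rangle\ge1/((1+\epsilon)k)\}$ (Corollary 1).
3. Let $\ell$ be upper semicomputable, and suppose every basis has $O(2^j)$ members with $\ell<j$. Then $\ell\ge\min\{Kg,n/2\}-O(\log n)$ outside such a set (Theorem 5).

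Compressible states are rare, so the size of the exceptional set matters. The set where $|\langle z,\psi\rangle|^2\ge1/k$ has measure $(1-1/k)^{N-1}$. The exceptional set is far smaller than this once $k\gg n^5$.

**Method:** The main work is to find many exactly orthogonal vectors in sets that are extremely small and may have empty interior. We first split a measure on such a set into subgaussian pieces. We then fix the coordinates block by block, correlating the choices so that the inner products nearly cancel. Finally, a Harnack-type inequality makes the inner products vanish one at a time.

**Related Work:** Gleason [5] proved that, in dimension at least three, *equality* in every basis forces $f(\psi)=\langle\psi|\rho|\psi\rangle$. With an inequality, domination by a density matrix fails on finite configurations. This is the gap between the exclusivity principle and quantum theory studied by Cabello, Severini and Winter [6]. Theorem 4 confines that gap to a tiny set, for values of $f$ above $n^2/\sqrt N$.

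**Forbidden Configurations:** Frankl and Wilson [7] and Frankl and Rödl [8] showed that spherical sets without a fixed number of orthogonal vectors are exponentially small. Zakharov [9] bounds the measure of a real spherical set without $k$ orthogonal vectors by $\exp(-c\min\{\sqrt N,N/k\})$. Klartag and Regev [10] count orthogonal pairs between two sets when the product of their log-densities is at most $cN$. Guruswami and Li [11] count further configurations, and Rao and Yehudayoff [12] prove smoothness of inner products on the cube.

The hypotheses in these results concern size. Size alone cannot force $k$ orthogonal vectors in a set of measure below about $e^{-N/k}$. We work far below that threshold and identify the obstruction there.

**Borrowed Ideas:** The splitting into exponential tilts is in the spirit of Eldan [13]. We decouple two vectors by the Hubbard–Stratonovich identity. The induction in Theorem 2 follows the pattern of the local lemma and of Rosenfeld's counting argument [14]. Theorem 5 uses matrix multiplicative weights [15] and the Rademacher–Menshov dyadic decomposition. The published inequalities we need are stated in the Appendix.

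## II. Kraft Functions and Sources

We write $\langle x,y\rangle=x^*y$, use $\|\cdot\|$ for the operator norm, and let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb C^N$. The logarithm $\log$ is binary. The positive constants $c,C$ may change from line to line, and all dimensions are assumed large.

**Definition 1.** A *Kraft function* is a Borel function $f\ge0$ on the unit sphere with $\sum_if(e_i)\le1$ for every orthonormal basis $(e_i)$.

**Example 1.** Let $(e_j)$ be the standard basis, and let $\psi_j$ be the normalization of $e_j+N^{-1}\sum_ie_i$. Distinct $\psi_j$ have inner product $3/(N+3)$. Hence the union of the caps of radius $1/(2N)$ around them contains no orthogonal pair, and its indicator is a Kraft function.

Every density matrix has $\langle e_j|\rho|e_j\rangle\le1/N$ for some $j$. Then $\langle\psi|\rho|\psi\rangle=O(1/N)$ on the whole $j$th cap. So an exceptional set of measure $\exp(-O(nN))$ cannot be avoided.

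It is convenient to replace the sphere by Gaussian space. Let $\gamma_b$ have density $\pi^{-d}e^{-|x-b|^2}$ on $\mathbb C^d$, and put $\gamma=\gamma_0$. A random vector $w$ is *$a$-subgaussian* if $\mathbf Ee^{2\mathrm{Re}\langle v,w\rangle}\le e^{a|v|^2}$ for all $v$. In that case, for $v\ne0$,
$$\Pr\{|\langle v,w\rangle|\ge u|v|\}\le4e^{-u^2/(2a)}.\tag{1}$$
A vector $g\sim\gamma$ is 1-subgaussian. If $w$ is 2-subgaussian, then $w-g$ is 6-subgaussian by Cauchy–Schwarz, whatever the joint law.

**Definition 2.** A *source of deficiency at most $h$* is a probability measure $\nu$ on $\mathbb C^d$ with $\nu\le e^{h-|b|^2}\gamma_b$ for some $b$. Let $x\sim\nu$ have mean $m$. The source is *regular* if it is supported in the shell $d/2\le|x|^2\le4d$ and $x-m$ is 2-subgaussian.

Necessarily $|b|^2\le h$. Jensen's inequality gives $2\mathrm{Re}\langle v,m-b\rangle\le h+|v|^2$ for all $v$. Hence
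$$|m|\le2\sqrt h.\tag{2}$$

**Lemma 1 (Splitting).** There is $c_0>0$ such that the following holds for $0<h,t\le c_0d$. A source of deficiency at most $h$ is a finite nonnegative combination of regular sources of deficiency at most $h+t$, plus a nonnegative remainder of mass at most $2e^{-t}$.

*Proof.* The mass outside the shell is at most $e^{h-cd}\le e^{-t}$, and we put it in the remainder. Suppose that what is left has mass above $e^{-t}$. Its normalization $\nu$ satisfies $\nu\le e^{a-|b|^2}\gamma_b$ with $a=h+t$.

Put $\Lambda(v)=\ln\int e^{2\mathrm{Re}\langle v,x\rangle}d\nu$. Choose $v$ to minimize $2|b+v|^2-\Lambda(v)$, and let $\nu_v=e^{2\mathrm{Re}\langle v,x\rangle-\Lambda(v)}\nu$. Comparison with $v=0$ gives
$$\nu_v\le e^{a-2|b|^2+|b+v|^2-\Lambda(v)}\gamma_{b+v}\le e^{a-|b+v|^2}\gamma_{b+v}.$$
Minimality also gives, for all $u$,
$$\Lambda(v+u)-\Lambda(v)\le2\mathrm{Re}\langle u,2(b+v)\rangle+2|u|^2.$$
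So $\nu_v$ has mean $2(b+v)$, is regular, and has deficiency at most $a$.

Since $|v|\le2\sqrt a$, we have $e^{-16\sqrt{ad}}\nu_v\le\nu$. Subtract this part and repeat. Each step removes a fixed fraction of the mass, so the process ends. ∎

**Lemma 2 (Coupling).** A source $x\sim\nu$ of deficiency at most $h$ can be coupled with $g\sim\gamma$ so that $\Pr\{|x-g|>4\sqrt h\}\le e^{-h}$.

*Proof.* If $F$ is closed and $\nu(F)>e^{-h}$, then $\gamma_b(F)\ge e^{-2h}$. By (A1), the closed $\sqrt{6h}$-neighborhood of $F$ has $\gamma_b$-measure at least $1-e^{-h}$. Apply (A2) and use $|b|\le\sqrt h$. ∎

## III. The Inner Product of Two Sources

A *pair* $P$ is the joint law of two independent sources $x,y$ on $\mathbb C^d$. It is regular, or has deficiency at most $h$, if both sources have that property. Put $s=\langle x,y\rangle/\sqrt d$. Fix a target $z\in\mathbb C$ and a width $0<\eta\le1$, and write
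$$\omega_P(u)=P\{|s-z|\le u\},\qquad p_P=\eta^{-2}\omega_P(\eta).$$
We use the same notation for laws that are not products. All constants in this section are independent of $z$ and $\eta$. Our aim is to show that $s$ cannot come near a target and yet avoid it.

For a regular pair with means $m,m'$, put $s_0=\mathbf Es$. Then $\sqrt d\,(s-s_0)=\langle x,y-m'\rangle+\langle x-m,m'\rangle$. Integrating over $y$ and then over $x$ shows that $s-s_0$ is 16-subgaussian. Thus
$$P\{|s-s_0|\ge u\}\le4e^{-u^2/32}.\tag{3}$$

### A. Near the Mean

**Lemma 3.** For every $\alpha>0$ and all sufficiently small $\delta>0$, a regular pair of deficiency at most $\delta d$ satisfies
$$\Bigl|\ln\mathbf Ee^{2\mathrm{Re}\,\bar r(s-s_0)}-|r|^2\Bigr|\le\alpha(1+|r|^2)\qquad(|r|\le\delta\sqrt d).$$

*Proof.* By Lemma 2, write $x=g+a$ and $y=g'+a'$, with $(g,a)$ independent of $(g',a')$. Then
$$\sqrt d\,(s-s_0)=\langle g,g'\rangle+\bigl[\langle a,g'\rangle+\langle g,a'\rangle+\langle a,a'-m'\rangle+\langle a-m,m'\rangle\bigr].$$
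Split $2\mathrm{Re}\,\bar r(s-s_0)=X+Y$ accordingly. Direct integration gives $\ln\mathbf Ee^{uX}=-d\ln(1-u^2|r|^2/d)$.

Let $0\le\theta\le\delta/24$. Since $|a|^2\le8d+2|g|^2$, we have $\mathbf Ee^{2\theta|a|^2}\le e^{24\theta d}$. Separating the event $|a|^2>16\delta d$ and using Cauchy–Schwarz gives
$$\mathbf Ee^{\theta|a|^2}\le e^{16\theta\delta d}+e^{-\delta d/2+12\theta d}\le2e^{16\theta\delta d}.$$
The same bound holds for $a'$ and $m'$. Each bracketed term pairs one of $a,a',m'$ with an independent 6-subgaussian vector. So for fixed $\beta\in(0,1/2)$ and small $\delta$, Hölder's inequality gives
$$\mathbf Ee^{uY}\le2e^{C\delta u^2|r|^2}\qquad(|u|\le1/\beta).$$
Two more applications of Hölder's inequality give
$$\ln\mathbf Ee^{X+Y}\le(1-\beta)\ln\mathbf Ee^{X/(1-\beta)}+\beta\ln\mathbf Ee^{Y/\beta},$$
$$\ln\mathbf Ee^{(1-\beta)X}\le(1-\beta)\ln\mathbf Ee^{X+Y}+\beta\ln\mathbf Ee^{-(1-\beta)Y/\beta}.$$
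The error is therefore at most $C(\beta+\delta/\beta)(1+|r|^2)$. Choose $\beta$ and then $\delta$. ∎

**Lemma 4 (Local Limit).** For every $R_1$ there are $\delta,c_1>0$ such that, for large $d$, every regular pair of deficiency at most $\delta d$ with $|s_0-z|\le R_1$ has $p_P\ge c_1$.

*Proof.* The Lebesgue densities $F,G$ of the two sources are at most $e^{\delta d}\pi^{-d}\le1$. Hence their $L^q$ norms are at most 1 for all $q\ge1$. Take $p=d/2$ and $1/p+1/q=1$, and note that $q^{1/q}\le e^{1/p}$. Hölder's inequality and (A3) give
$$\bigl|\mathbf Ee^{2i\mathrm{Re}\,\bar\xi s}\bigr|=\Bigl|\int F(x)\,\hat G\Bigl(\frac{-\xi x}{\pi\sqrt d}\Bigr)dx\Bigr|\le\Bigl(\frac{\pi^2d}{|\xi|^2}\cdot\frac ep\Bigr)^{d/p}=\frac{(2e\pi^2)^2}{|\xi|^4}.$$
So the characteristic function has an integrable majorant on $\mathbb C$ that does not depend on $d$.

Take any sequence of regular pairs with $d\to\infty$ and deficiency $o(d)$. By Lemma 3, $s-s_0$ converges in law to the standard complex Gaussian. By Fourier inversion and dominated convergence, its density converges uniformly to $\pi^{-1}e^{-|u|^2}$. This limit is bounded below on $|u|\le R_1+1$, so no sequence of counterexamples to the lemma exists. ∎

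### B. Far from the Mean

We reach a distant target by tilting. The tilt makes $x$ and $y$ dependent, but independence can be restored at a small cost in deficiency.

**Lemma 5 (Tilting).** There are absolute constants $R_0\ge100$ and $\delta_0>0$ as follows. Let $P$ be a regular pair of deficiency at most $h\le\delta_0d$. Suppose $R_0\le R\le\delta_0\sqrt d/3$ and $|s_0-z|\le2R$. Put $r=z-s_0$, and define the probability measure $P'=\phi^{-1}e^{2\mathrm{Re}\,\bar r(s-z)}P$. Then:

(i) $\phi\ge e^{-8R^2}$;

(ii) $\omega_{P'}(R/100)\ge0.9$;

(iii) apart from mass at most $e^{-d}$, $P'$ is a mixture of pairs of deficiency at most $h+40R^{1/2}d^{3/4}$.

*Proof.* Item (i) is Jensen's inequality.

For (ii), apply Lemma 3 with $\alpha=10^{-6}$ at $r$ and at $r+w$. For $|w|\le R$ this gives
$$\ln\mathbf E_{P'}e^{2\mathrm{Re}\,\bar w(s-z)}\le|w|^2+15\alpha R^2.$$
Markov's inequality with $w=\pm R/150$ and $w=\pm iR/150$ yields $1-\omega_{P'}(R/100)\le4e^{-R^2/40000}$. This is at most $0.1$ if $R_0$ is large.

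For (iii), write $\bar r/\sqrt d=\tau\zeta$ with $\tau\ge0$ and $|\zeta|=1$. We may assume $\tau\le1/16$. Then
$$e^{2\mathrm{Re}\,\bar rs}=\int e^{2\sqrt\tau\mathrm{Re}\langle g,x\rangle-\tau|x|^2}\;e^{2\sqrt\tau\mathrm{Re}\langle g,\zeta y\rangle-\tau|y|^2}\,\gamma(dg).$$
This writes $P'$ as a mixture of product laws. For fixed $x,y$, the normalized measure in $g$ is $\gamma_{\sqrt\tau(x+\zeta y)}$, whose center has norm at most $\sqrt d$. So $|g|>3\sqrt d$ has weight at most $e^{-d}$.

For the other $g$, each of the two factors lies between $e^{-13\sqrt\tau d}$ and $e^{13\sqrt\tau d}$. After normalization, the deficiency has grown by at most $26\sqrt\tau\,d\le40R^{1/2}d^{3/4}$. ∎

**Theorem 1 (Harnack Inequality).** There are absolute constants $c,C$ such that, for large $d$, every pair of deficiency at most $cd$ satisfies
$$\omega_P(\lambda)\le e^{-cd}+e^{C\lambda\sqrt d}\,p_P\qquad(1\le\lambda\le c\sqrt d).$$

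*Proof.* Take $\delta\le\min\{c_0,\delta_0\}$ and $c_1$ from Lemma 4 with $R_1=4R_0$. Put
$$h(R)=\delta d-200R^{1/2}d^{3/4},\qquad R_*=(\delta/400)^2\sqrt d.$$
Then $h(R_*)=\delta d/2$, and for $R\le R_*$,
$$h(R)+R^2+40R^{1/2}d^{3/4}\le h(R/2).\tag{4}$$
We claim that, for $R\le R_*$, every pair of deficiency at most $h(R)$ satisfies
$$p_P\ge c_1e^{-16R^2}\bigl(\omega_P(R)-\tfrac12\bigr)\qquad(R\ge R_0),\tag{5}$$
$$\omega_P(\lambda)\le e^{-R^2/100}+e^{C_1\lambda R}p_P\qquad(R\ge100R_0\lambda),\tag{6}$$
where $C_1$ is a large constant. The theorem is (6) at $R=R_*$. Both inequalities are affine in $P$, so they pass to mixtures. We prove each by induction from $R/2$ to $R$.

Split both sources by Lemma 1 with $t=R^2$. The remainder of the pair has mass at most $4e^{-R^2}$. Call a regular component *near* if $|s_0-z|\le2R$. By (3), every other component has $\omega(R)\le4e^{-R^2/32}$. By (4), tilting a near component produces pairs of deficiency at most $h(R/2)$.

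*Proof of (5).* The near components have total weight at least $\omega_P(R)-1/2$. So it suffices to show that each near component $Q$ has
$$p_Q\ge c_1e^{-16R^2}.\tag{7}$$
For $R\le2R_0$ this follows from Lemma 4. Otherwise let $Q'$ be the tilt of $Q$. Lemma 5 and (5) at $R/2$ give $p_{Q'}\ge\frac13c_1e^{-4R^2}$. On the window $|s-z|\le\eta$ we have $dQ/dQ'\ge e^{-8R^2-4R}$, and (7) follows.

*Proof of (6).* The remainder and the components that are not near contribute at most $e^{-R^2/100}$. So it suffices to show $\omega_Q(\lambda)\le e^{C_1\lambda R}p_Q$ for near $Q$. If $R\le200R_0\lambda$, this follows from (7).

Otherwise apply (6) at $R/2$ and (5) at $R/100$ to the components of $Q'$. We obtain
$$\omega_{Q'}(\lambda)\le2e^{-R^2/400}+e^{C_1\lambda R/2}p_{Q'},\qquad p_{Q'}\ge\tfrac13c_1e^{-R^2/625}.$$
Hence $\omega_{Q'}(\lambda)\le(6/c_1+e^{C_1\lambda R/2})p_{Q'}$. On the window $|s-z|\le\lambda$, the density $dQ/dQ'$ varies by a factor of at most $e^{8\lambda R}$. For large $C_1$ this completes the induction. ∎

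## IV. Orthogonal Vectors from Many Sources

### A. Exact Inner Products

**Theorem 2 (Exactness).** There is an absolute $c>0$ such that the following holds for large $d$. Let $\nu_1,\dots,\nu_k$ be regular sources on $\mathbb C^d$, with means $m_i$ and deficiency at most $h\le cd$. Suppose that
$$\lambda\ge c^{-1}\sqrt{\ln(2k)},\qquad k\lambda\le c\sqrt d,$$
and that the numbers $z_{ij}=\bar z_{ji}$ satisfy $|z_{ij}-\langle m_i,m_j\rangle/\sqrt d|\le\lambda/3$ for $i\ne j$. Then there are $x_i\in\operatorname{supp}\nu_i$ with $\langle x_i,x_j\rangle/\sqrt d=z_{ij}$ for all $i\ne j$.

*Proof.* Put $s_{ij}=\langle x_i,x_j\rangle/\sqrt d$. Let $\nu_i'$ be the unnormalized restriction of $\nu_i$ to the set where $|\langle m_j,x_i-m_i\rangle|\le\lambda\sqrt d/3$ for all $j$. By (1), its mass is at least $3/4$.

Fix $0<\eta\le1/2$. For a graph $H$ on a vertex set $S\subseteq\{1,\dots,k\}$, consider the constraints
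$$|s_{ij}-z_{ij}|\le\lambda\ \text{ for all distinct }i,j\in S,\qquad|s_{ij}-z_{ij}|\le\eta\ \text{ for all edges }ij\text{ of }H.$$
Let $Z(H)$ be the mass of this event under $\prod_{i\in S}\nu_i'$, multiplied by $\eta^{-2}$ for each edge. Write $H-v$ for $H$ with the vertex $v$ deleted.

If $v$ is isolated in $H$, then
$$Z(H)\ge\tfrac12Z(H-v).\tag{8}$$
Indeed, for any fixed admissible choice of the other vectors,
$$|s_{vj}-z_{vj}|\le|\langle x_v-m_v,x_j\rangle|/\sqrt d+2\lambda/3.$$
By (1), with $\nu_v$-probability at least $3/4$ all of these are at most $\lambda$.

We will use Theorem 1 in subspaces of dimension between $d/2$ and $d$, keeping the normalization $\sqrt d$. It gives absolute constants $c_2,C_2$ such that
$$\omega_P(\lambda)\le e^{-c_2d}+e^{C_2\lambda\sqrt d}\,p_P\tag{9}$$
for pairs of deficiency at most $2c_2d$ in such a subspace. Put $\beta=C_2\lambda\sqrt d+1$.

**Claim 1.** If $i,j$ are nonadjacent vertices of $H$, then $Z(H+ij)\ge e^{-\beta}Z(H)$.

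We use induction on the number of edges of $H$. Delete the edges at a vertex $v$ one at a time and then apply (8). The induction hypothesis gives
$$Z(H-v)\le2e^{k\beta}Z(H).\tag{10}$$

Let $\Omega$ be the event defining $Z(H)$, with the constraint on $s_{ij}$ omitted. All masses below carry the same power of $\eta$ as $Z(H)$. Condition on the vectors $x_l$ with $l\ne i,j$, and on the projections of $x_i,x_j$ onto the span $U$ of those vectors. These data determine whether $\Omega$ holds. They leave the components of $x_i,x_j$ in $U^\perp$ independent.

Write $\nu_i'=F_i\gamma_{b_i}$ with $F_i\le e^{h-|b_i|^2}$. Let $a_i$ be the integral of $F_i$ over the $U^\perp$ component, against the corresponding factor of $\gamma_{b_i}$. Then $a_i\le e^h$, and the conditional source on $U^\perp$ has deficiency at most $h+\ln(1/a_i)$. Define $a_j$ in the same way.

Under the constraints of $H-i$, the Gram matrix of $(x_l)_{l\ne i}$ exceeds the Gram matrix of their means by at least
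$$(d/2-4h-2k\lambda\sqrt d)I\ge(d/4)I.$$
So under $\gamma_{b_i}$ the narrow constraints at $i$ have probability at most $(4\eta^2)^{\deg i}$. Now integrate over the projection of $x_i$ onto $U$ and use (10). For every $t$, the part of $\Omega$ with $a_i\le t$ has mass at most
$$t\,4^kZ(H-i)\le2t\,4^ke^{k\beta}Z(H).$$
The same holds for $j$.

For small $c$ we have $2\cdot4^ke^{k\beta+h}\le e^{c_2d}/6$. Taking $t=e^h$ shows that $\Omega$ has mass at most $e^{c_2d}Z(H)/6$. Taking $t=e^{-c_2d}$ shows that the part with $\min\{a_i,a_j\}\le e^{-c_2d}$ has mass at most $Z(H)/3$.

On the rest of $\Omega$, apply (9) in $U^\perp$, shifting the target by the known contribution of $U$ to $s_{ij}$. Integration gives
$$Z(H)\le\tfrac13Z(H)+\tfrac16Z(H)+e^{C_2\lambda\sqrt d}Z(H+ij).$$
This proves the claim.

By (8) and Claim 1, the complete graph has $Z>0$ for every $\eta$. The supports are compact, so letting $\eta\to0$ proves the theorem. ∎

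### B. Cancelling the Means

With all targets zero, Theorem 2 needs the means to have inner products of order $d/k$ or less. We now replace this by a condition on an operator norm. From here on
$$L=N/n^4,$$
the number $\epsilon\in(0,1]$ is fixed, and constants may depend on $\epsilon$.

**Theorem 3 (Transversal).** Let $n$ be large and $k\le2\sqrt N/n^2$. Let $\nu_1,\dots,\nu_k$ be regular sources on $\mathbb C^N$ of deficiency at most $3L$. Let $M$ be the matrix whose columns are their means. If $\|M\|^2\le(1-\epsilon)N$, then there are pairwise orthogonal vectors $x_i\in\operatorname{supp}\nu_i$.

*Proof.* Let $A_i=\operatorname{supp}\nu_i$. We fix coordinates in $n+1$ rounds. The first round fixes a block of $\lceil(1-\epsilon/2)N\rceil$ coordinates. Each later round fixes $\lfloor\epsilon N/(5n)\rfloor$ more. At least $\epsilon N/4$ coordinates remain at the end.

Between rounds, each index $i$ has a fixed part $\xi_i$ and a regular source on the remaining coordinates. We keep the names $\nu_i,m_i,M$ for the current sources and means. We maintain that $(\xi_i,x)\in A_i$ for all $x\in\operatorname{supp}\nu_i$. Define the Hermitian matrix $D$ by
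$$D_{ij}=\langle\xi_i,\xi_j\rangle+\langle m_i,m_j\rangle\quad(i\ne j),\qquad D_{ii}=0.$$
Each round will add $2L$ to the bound on the deficiencies. So they stay below $h=3(n+2)L=O(N/n^3)$.

**Claim 2.** Let $B$ be the size of the next block. Suppose that $\|M\|\le2\sqrt N$, $\|D\|\le B$, and $|D_{ij}|\le B/2$ for all $i,j$. Then the block can be fixed so that the new data satisfy
$$\|M'\|\le\|M\|+C\sqrt h,\qquad\|D'\|\le CN/n^{3/2},\qquad|D'_{ij}|\le\tfrac12|D_{ij}|+C\sqrt{Nn}.$$

**Step 1: One source.** Draw $x_i\sim\nu_i$, and let $y_i$ be its part in the block. Except with probability $e^{-L}$, the density of $y_i$ relative to its factor of $\gamma_{b_i}$ is at least $e^{-L}$. In that case conditioning on $y_i$ raises the deficiency of the other coordinates by at most $L$.

Split this conditional law by Lemma 1 with $t=L$, choosing the minimizers measurably in $y_i$. Let $\theta_i$ name the component containing the sample. It takes the value "fail" for the remainder and for the exceptional $y_i$. Write
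$$\mathbf E[x_i\mid y_i,\theta_i]=(y_i,m_i')=m_i+g_i+w_i,$$
where $g_i$ is a standard Gaussian vector in the block, coupled to $y_i$ by Lemma 2.

By Jensen's inequality, $g_i+w_i$ is 2-subgaussian. Hence $w_i$ is 6-subgaussian. Except with probability $4e^{-L}$, the label is not "fail" and, by (2), $|w_i|\le\Delta:=8\sqrt h$. Let $\chi_i$ be the indicator of $|w_i|\le\Delta$, and put $\chi=\prod_i\chi_i$.

**Step 2: Correlation.** Under the law $P$, run these $k$ experiments independently. Under the law $Q$, first draw jointly complex Gaussian vectors $g_i$, independently and identically in each coordinate, with
$$\mathbf E\langle g_i,g_j\rangle=(BI-D)_{ij}.$$
Then complete each experiment independently, given its $g_i$. This is possible because $0\le I-D/B\le2I$. Each single experiment has the same law under $P$ and $Q$.

Let $G,W$ have columns $g_i,w_i$. We append $y_i$ to $\xi_i$ and take the component $\theta_i$ as the new source. If no label is "fail", this almost surely preserves the support condition. The matrix $D'$ is the off-diagonal part of $T_1+T_2$, where
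$$T_1=(G^*G+D-BI)+M^*G+G^*M,$$
$$T_2=W^*(M+G)+(M+G)^*W+W^*W.$$
By Bernstein's inequality and (1), with $Q$-probability $1-o(1)$ all entries of $G^*G+D-BI$ and of $M^*G$ are at most $C\sqrt{Nn}$ in modulus. Then
$$\|T_1\|\le Ck\sqrt{Nn}\le CN/n^{3/2},\qquad\|G\|\le2\sqrt N.$$

**Step 3: The norm of $W$.** Fix a unit vector $a\in\mathbb C^k$, and put $V_j=\sum_{i\le j}a_iw_i$. Under $P$,
$$\mathbf E\bigl[\chi_je^{t|V_j|^2}\mid w_1,\dots,w_{j-1}\bigr]\le\exp\bigl(t|a_j|^2\Delta^2+(t+6t^2|a_j|^2)|V_{j-1}|^2\bigr).$$
Iterate downward from $j=k$ and $t=1/24$. The parameter stays below $1/12$, so $\mathbf E_P\,\chi e^{|Wa|^2/24}\le e^{\Delta^2/12}$.

To pass to $Q$, use the identity
$$\chi e^{t|Wa|^2}=\int\prod_i\chi_ie^{2\sqrt t\,\mathrm{Re}\langle u,a_iw_i\rangle}\,\gamma(du).$$
For each $u$, apply (A4) to the conditional expectations of the factors given the $g_i$. Together with Jensen's inequality this gives
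$$\mathbf E_Q\,\chi e^{|Wa|^2/96}\le\bigl(\mathbf E_P\,\chi e^{|Wa|^2/24}\bigr)^{1/2}\le e^{\Delta^2/24}.$$
The unit sphere of $\mathbb C^k$ has a $\frac12$-net of at most $5^{2k}$ points, and $k\le h$. By Markov's inequality, $\|W\|\le C\sqrt h$ with $Q$-probability $1-o(1)$.

Since $M'$ is a submatrix of $M+W$, the first bound of the claim follows. So does the second, because $\|T_2\|\le C\sqrt{Nh}\le CN/n^{3/2}$ and deleting the diagonal at most doubles a norm.

**Step 4: The entries of $T_2$.** Let $i\ne j$. Under $P$, each of the five terms of $(T_2)_{ij}$ pairs a 6-subgaussian vector with an independent vector. When $\chi_i\chi_j=1$, the second vector has norm at most $\Delta$. So by (1),
$$P\{|(T_2)_{ij}|\ge u\sqrt h,\ \chi_i\chi_j=1\}\le Ce^{-cu^2}.$$
The likelihood ratio $dQ/dP$ of the two experiments $i,j$ is that of $(g_i,g_j)$. Its second moment under $P$ is
$$(1-|D_{ij}|^2/B^2)^{-2B}\le e^{3|D_{ij}|^2/B}.$$
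Take $u=C(|D_{ij}|/\sqrt B+\sqrt n)$. By Cauchy–Schwarz, the event above has $Q$-probability at most $N^{-2}$. There are at most $N$ pairs, and $h/B=o(1)$. So the third bound holds with probability $1-o(1)$. Fixing one outcome in which all these estimates hold proves Claim 2.

Initially $-12LI\le D\le(1-\epsilon)NI$ and $|D_{ij}|\le12L$, so the claim applies in the first round. It applies in every later round because $N/n^{3/2}=o(B)$ and $n\sqrt h=o(\sqrt N)$.

At the end, $|D_{ij}|\le C\sqrt{Nn}$ and the remaining dimension is $d\ge\epsilon N/4$. Apply Theorem 2 with $z_{ij}=-\langle\xi_i,\xi_j\rangle/\sqrt d$ and $\lambda=C\sqrt n$. Its hypotheses hold since $k\lambda=o(\sqrt d)$ and $h=o(d)$. The resulting vectors $(\xi_i,x_i)\in A_i$ are pairwise orthogonal. ∎

## V. Description Lengths of Pure Quantum States

### A. Domination by a Density Matrix

For a probability measure $\kappa$ on the unit sphere, let $\Sigma_\kappa=\int\psi\psi^*d\kappa$ be its density matrix. If $f$ were dominated by a density matrix, its average under $\kappa$ would be at most $\|\Sigma_\kappa\|$. We first prove an approximate form of this consequence.

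**Lemma 6.** Let $n$ be large and let $f$ be a Kraft function. Let $\kappa\le e^L\sigma$ be a probability measure concentrated on $\{n^2/\sqrt N\le f\le1/n\}$. Then
$$\int f\,d\kappa\le(1+\epsilon)\|\Sigma_\kappa\|.$$

*Proof.* Put $\varphi=\int f\,d\kappa$ and $\alpha=\epsilon/10$. Suppose that $\|\Sigma_\kappa\|<\varphi/(1+\epsilon)$.

Partition the given set into $O(n)$ Borel pieces, on each of which $f$ varies by a factor of at most $1+\alpha$. Shrink each piece to a compact subset, losing $\kappa$-mass at most $e^{-L}$. Then discard the pieces of mass below $e^{-L}$.

Draw $\psi\sim\kappa$ and, independently, $g\sim\gamma$. Put $x=|g|\psi$. The law of $x$ is at most $e^L\gamma$, and $\mathbf Exx^*=N\Sigma_\kappa$. Condition on each piece and apply Lemma 1 with $t=L$.

Apart from mass $O(ne^{-L})$, this writes the law of $x$ as a mixture of regular sources $\nu_\theta$ of deficiency at most $3L$. For each $\theta$ there is a number $f_\theta\le1/n$ such that
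$$f_\theta\le f(x/|x|)\le(1+\alpha)f_\theta\qquad(x\in\operatorname{supp}\nu_\theta).$$

Draw $k=\lceil(1+2\alpha)/\varphi\rceil$ labels independently from the normalized mixture. Note that $n\le k\le2\sqrt N/n^2$. The sum $\sum_if_{\theta_i}$ has mean at least $1+\alpha/2$ and variance $O(1/n)$. So it exceeds 1 with probability $1-o(1)$.

The means satisfy $|m_\theta|^2\le12L$ and $\mathbf Em_\theta m_\theta^*\le(1+o(1))N\Sigma_\kappa$. Hence $k\|\mathbf Em_\theta m_\theta^*\|\le(1-2\alpha)N$. By (A5), $\|M\|^2\le(1-\alpha)N$ with probability $1-o(1)$.

Fix labels with both properties. Theorem 3, with $\alpha$ in place of $\epsilon$, gives an orthonormal system on which $f$ sums to more than 1. Extending it to a basis contradicts Definition 1. ∎

**Theorem 4 (Domination).** For every $\epsilon>0$ there is an $n_0$ such that the following holds for $n\ge n_0$. For every Kraft function $f$ on $n$-qubit states there is a density matrix $\rho$ with
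$$\sigma\bigl\{\psi:\ f(\psi)\ge n^2/\sqrt N\ \text{ and }\ f(\psi)>(1+\epsilon)\langle\psi|\rho|\psi\rangle\bigr\}\le\exp(-N/n^5).$$

*Proof.* First, $\sigma\{f>1/n\}\le e^{-L}$. Otherwise the cone over a compact subset of this set carries a regular source of deficiency at most $2L$, by Lemma 1. By (2), $n$ copies of this source have $\|M\|^2\le8nL=o(N)$. Theorem 3 then gives $n$ orthogonal states with $f>1/n$, which is impossible.

Now consider the measures $\kappa$ allowed in Lemma 6. If there are none, the set $\{n^2/\sqrt N\le f\le1/n\}$ has measure below $e^{-L}$, and any $\rho$ will do.

Otherwise the pairs $(\Sigma_\kappa,\int f\,d\kappa)$ form a bounded convex set in finite dimension. By Lemma 6, each point $(\Sigma,\varphi)$ of its closure satisfies
$$\max_\rho\,\bigl[(1+\epsilon)\operatorname{Tr}\rho\Sigma-\varphi\bigr]\ge0.$$
The minimax theorem gives a single $\rho$ such that
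$$\int\bigl[(1+\epsilon)\langle\psi|\rho|\psi\rangle-f(\psi)\bigr]d\kappa\ge0$$
for every allowed $\kappa$. If the violating states with $f\le1/n$ had measure at least $e^{-L}$, the uniform distribution on them would contradict this. The total exceptional measure is therefore at most $2e^{-L}$. ∎

Taking $f=2^{-\ell}$ and rescaling $\epsilon$ gives the statement about lengths in the abstract. Taking $f=\mathbf 1_A/k$ gives the following.

**Corollary 1.** Let $n\ge n_0(\epsilon)$ and $1\le k\le\sqrt N/n^2$. If a Borel set $A$ contains no $k+1$ pairwise orthogonal states, then for some density matrix $\rho$,
$$A\subseteq\Bigl\{\psi:\langle\psi|\rho|\psi\rangle\ge\frac1{(1+\epsilon)k}\Bigr\}$$
apart from measure at most $\exp(-N/n^5)$.

Conversely, the set on the right contains at most $(1+\epsilon)k$ pairwise orthogonal states, since $\operatorname{Tr}\rho=1$.

### B. Computability

The minimax theorem does not produce $\rho$ effectively. To compare with the universal matrix $\boldsymbol\mu$, we must build a dominating matrix from below while the compressible states are still being enumerated. The number $n$ is given for free throughout.

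**Definition 3.** A function $\ell\ge0$ on pure states is *admissible* if it has two properties.

(i) It is upper semicomputable: the set of $n$-qubit states with $\ell<j$ is a union of rational open balls intersected with the sphere, and the balls can be enumerated from the integers $n$ and $j$.

(ii) It satisfies the counting bound: for some constant $a$, every orthonormal basis has at most $2^{j+a}$ members with $\ell<j$.

The complexity $Kg$ is admissible, because $\boldsymbol\mu$ is lower semicomputable and has trace at most 1.

**Theorem 5 (Minimality).** For every admissible $\ell$ and all large $n$,
$$\ell(\psi)\ge\min\{Kg(\psi),\,n/2\}-O(\log n)$$
outside a set of $n$-qubit states of measure at most $\exp(-N/n^5)$.

*Proof.* Fix $j\ge1$ such that $k=\max\{2^{j+a},n\}\le\sqrt N/n^2$, and let $A=\{\ell<j\}$. Apply Lemma 6 to $\mathbf 1_A/k$ with $\epsilon=1$. It shows that
$$\|\Sigma_\kappa\|\ge1/(2k)\quad\text{for every probability measure }\kappa\le e^L\sigma\text{ on }A.\tag{11}$$
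Write $Z_t=\operatorname{Tr}e^{S_t}$ and $\rho_t=e^{S_t}/Z_t$, where the matrices $S_t$ come from the following procedure.

**Step 0:** Set $t=0$ and $S_0=0$.

**Step 1:** Enumerate the open set $\{\psi\in A:\langle\psi|\rho_t|\psi\rangle<1/(8k)\}$ until a finite union of its balls is seen to have measure above $e^{-L}$.

**Step 2:** Let $\Sigma_t$ be the density matrix of the uniform distribution on that union. Set $S_{t+1}=S_t+\Sigma_t$, increase $t$, and return to Step 1.

By (A6) and $e^{\Sigma_t}\le I+2\Sigma_t$, we have $Z_t\le Ne^{t/(4k)}$. Applying (11) to the average of the distributions chosen so far gives $Z_t\ge e^{t/(2k)}$. So the procedure stays in Step 1 forever at some time $T\le4k\ln N\le N$, and $Z_T\le N^2$. Therefore
$$\langle\psi|\rho_T|\psi\rangle\ge1/(8k)\quad\text{on }A,\text{ apart from measure }e^{-L}.\tag{12}$$

We cannot recognize the final time, so we dominate all the candidates at once. Put $Y_t=e^{S_t/2}$. For $s\le t$, (A6) gives $\operatorname{Tr}Y_tY_s\ge\operatorname{Tr}e^{(S_t+S_s)/2}\ge Z_s$. Hence
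$$\operatorname{Tr}(Y_t-Y_s)^2\le Z_t-Z_s.$$
For integers $n<q\le2n+1$, define
$$\tau_{j,q}=2^{-q}\Bigl(I+\sum(Y_t-Y_s)^2\Bigr).$$
The sum runs over the dyadic intervals $[s,t]=[b2^u,(b+1)2^u]$, with integers $b,u\ge0$, for which time $t$ is reached and $Z_t<2^q$. Its terms are positive semidefinite and can be enumerated, so $\tau_{j,q}$ is lower semicomputable. For each $u\le n$ the bounds on the traces telescope. Thus $\operatorname{Tr}\tau_{j,q}\le n+2$.

The matrix $Y_T$ is the sum of $I$ and at most $n+1$ dyadic increments. For Hermitian matrices, $(\sum_{i=1}^rX_i)^2\le r\sum_iX_i^2$. Choosing $q$ with $Z_T<2^q\le2Z_T$ therefore gives
$$\rho_T\le2(n+2)\,\tau_{j,q}.$$

For a suitable $C$, the matrix $(Cn^3)^{-1}\sum_{j,q}\tau_{j,q}$ has trace at most 1 and is lower semicomputable uniformly in $n$. By (A7), $\rho_T\le O(n^4)\boldsymbol\mu$. With (12), this gives $Kg\le j+O(\log n)$ on $A$, apart from measure $e^{-L}$.

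Take the union of these exceptional sets over the $O(n)$ allowed values of $j$. A state that lies in none of the corresponding sets $A$ has $\ell\ge n/2-O(\log n)$. ∎

**Remark 1.** Since $Kg\le n+O(1)$, every admissible $\ell$ satisfies $\ell\ge\frac12Kg-O(\log n)$ outside the exceptional set, with no restriction on the length.

**Remark 2.** The restriction to lengths up to about $n/2$ is a limitation of the proof. In Theorem 2, making one inner product exact costs about $\lambda\sqrt d$ in the exponent, and each vector can afford only $cd$ in total. We do not know whether Theorems 4 and 5 hold for all lengths up to $n-O(\log n)$.

## Appendix: Results Used from the Literature

**(A1) Gaussian concentration** [16]. Borel sets $F,F'\subseteq\mathbb C^d$ at distance at least $r$ satisfy $\gamma(F)\gamma(F')\le e^{-r^2/2}$.

**(A2) Strassen's theorem** [17]. Suppose $\nu(F)\le\nu'(F^r)+\alpha$ for every closed $F$, where $F^r$ is its closed $r$-neighborhood. Then there is a coupling of $x\sim\nu$ and $x'\sim\nu'$ with $\Pr\{|x-x'|>r\}\le\alpha$.

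**(A3) Sharp Hausdorff–Young inequality** [18]. On $\mathbb R^{2d}$, let $\hat G(u)=\int G(y)e^{-2\pi iu\cdot y}dy$. If $1<q\le2$ and $1/p+1/q=1$, then $\|\hat G\|_p\le(q^{1/q}/p^{1/p})^d\|G\|_q$.

**(A4) Gaussian Hölder inequality** [19, Theorem 1(i)]. Let $g_1,\dots,g_k$ be centered jointly Gaussian vectors whose joint covariance is at most twice its block diagonal. Then $\mathbf E\prod_iF_i(g_i)\le\prod_i(\mathbf EF_i(g_i)^2)^{1/2}$ for all measurable $F_i\ge0$.

**(A5) Matrix Chernoff bound** [20]. Let $0\le X_i\le RI$ be independent random $N\times N$ matrices with $\|\sum_i\mathbf EX_i\|\le b$. For $0<\alpha\le1$,
$$\Pr\Bigl\{\Bigl\|\sum_iX_i\Bigr\|\ge(1+\alpha)b\Bigr\}\le Ne^{-\alpha^2b/(3R)}.$$

**(A6) Golden–Thompson inequality.** For Hermitian $X,Y$, we have $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$.

**(A7) Universality** [2, Theorem 2]. Let $\tau_n$ be positive semidefinite matrices on $n$ qubits, of trace at most 1 and lower semicomputable uniformly in $n$. Then $\tau_n\le C\boldsymbol\mu$, with $C$ independent of $n$.
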